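# Exact second-order minimax gain of smoothing in semiparametric estimation for count data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far an estimator of a count distribution can improve on the observed frequencies in mean integrated squared error. We construct a data-driven estimator whose error never exceeds that of the frequencies by more than $o(n^{-2})$, uniformly over all distributions on $\mathbb N$. It saves an unbounded number of observations at every positive distribution whose log-probabilities have increments $O(\sqrt x)$. We then find the minimax saving over discrete Sobolev neighbourhoods of a smooth distribution with a regular tail. The constant is exact for rapidly decreasing tails, and becomes exact for power tails as the neighbourhood shrinks. The same estimator attains it without knowing the tail, the smoothness or the radius. For light tails and second differences, a linearized discrete triangular kernel with arm one and an explicit local bandwidth comes arbitrarily close to the optimum.

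**Keywords:** adaptive estimation; deficiency; discrete associated kernel; mean integrated squared error; oracle inequality; second-order minimax risk

## 1. Introduction

Let $X_1,\dots,X_n$ be independent counts with probability mass function (p.m.f.) $f$ on $\mathbb N=\{0,1,\dots\}$. The semiparametric approach writes
$$f(x)=p(x)\,\omega(x),\qquad p(x)=e^{-\Theta}\Theta^x/x!,\tag{1}$$
and smooths the correction factor $\omega$ [1,2]. It is a discrete form of the method of Hjort and Glad [3]. Its natural competitor is the frequency estimator $\bar f_n(x)=N_x/n$, where $N_x=\#\{i:X_i=x\}$.

Since $\bar f_n$ is efficient to first order, the comparison is a second-order one. For an estimator $\check f$, put $\mathrm{MISE}(\check f)=\mathbb E\sum_x\{\check f(x)-f(x)\}^2$ and define its *gain* by
$$G_n(\check f,f)=n^2\{\mathrm{MISE}(\bar f_n)-\mathrm{MISE}(\check f)\}.\tag{2}$$
We have $\mathrm{MISE}(\bar f_n)=(1-\sum f^2)/n$. A gain $G_n=o(n)$ therefore amounts to a saving of about $G_n/(1-\sum f^2)$ observations.

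Senga Kiessé and Cuny [1] minimize an approximate MISE for the discrete triangular kernels of [4]. They obtain a bandwidth of order $1/n$, and the gain predicted by their approximation is bounded in $n$ unless its bias term vanishes. They ask for general rules for the bandwidth and for the arm $a$ of the kernel. Behind these questions is a more basic one: what is the largest gain available to any method, and can it be had without losing elsewhere?

We prove an oracle inequality for the gain that holds for every p.m.f. and every sample size (Theorem 2.1). We then determine the local minimax gain, under regularity assumptions on the centre of the neighbourhood, and show that one estimator attains it adaptively (Theorem 2.4). For example, suppose that $\log\omega$ is bounded by a fixed constant and that its squared second differences sum to at most $Q$. Then the minimax gain is asymptotic to
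$$\frac4Q\Big(\frac{\log n}{\log\log n}\Big)^2 .$$
Near a zeta distribution with exponent $\alpha>1$, it has order $n^{2/(\alpha+1)}$.

Earlier optimality results for smoothing discrete data concern sparse multinomial tables, whose cells discretize a density more and more finely [5,6]. For a fixed strictly decreasing p.m.f., monotone estimators have the same first-order limit as the frequencies [7]. Second-order minimax theory is due to Levit [8] in finite dimension and to Golubev and Levit [9] for smooth distribution functions. We know of no earlier exact result of this kind for a p.m.f. with infinite support.

The closest predecessor of our estimator is that of Hudson [10], who extended a rule of Peng to shrink Poisson counts towards a log-linear model, using an approximation to the risk. We apply this type of shrinkage in blocks, in the manner of [11,12]; Dalalyan [13] used blockwise Stein rules for second-order efficiency in a shift model. The bound valid for all estimators combines Pinsker's method [14] with the van Trees inequality [15].

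Section 2 defines the estimator and states the results. Section 3 applies them to standard count models, and Section 4 concludes. All proofs are in the appendix.

## 2. Semiparametric shrinkage estimator

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Delta\eta(x)=\eta(x+1)-\eta(x)$, $\lambda_x=nf(x)$, and
$$s_r(t)=\{2\sin(t/2)\}^r,\qquad 0\le t\le\pi .$$

### 2.1. Blocks and frequency bands

Let $x_i=\lfloor\exp(i^{3/4})\rfloor$, $B_i=\{x_i,\dots,x_{i+1}-1\}$ and $m_i=|B_i|$. Only large $i$ are used. We have $x_{i+1}/x_i\to1$, $m_{i+1}/m_i\to1$ and $\log m_i\sim i^{3/4}$.

Put $J_i=\lfloor m_i^{1/4}\rfloor$ and $t_{ij}=\pi(j-1)/J_i$ for $1\le j\le J_i$. Identify $B_i$ with the cyclic group of order $m_i$. Let $P_{ij}$ be the orthogonal projector onto the vectors of $\mathbb R^{B_i}$ which

- have their discrete Fourier transform supported by the frequencies $t_{ij}<|t|\le t_{ij}+\pi/J_i$, and
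- are orthogonal to all polynomials of degree at most $J_i$ on $B_i$.

The projectors of one block are mutually orthogonal, with ranks
$$k_{ij}=m_i/J_i+O(J_i)\sim m_i^{3/4}.$$

Set
$$Y_x=\log\frac{N_x}{np(x)},\qquad W_i=\sum_{x\in B_i}N_x^{-2},\qquad \psi_i=\min\Big\{1,\frac{2(-\log W_i)_+}{\log m_i}\Big\}.$$
Given a first index $\ell$, define $\hat f_{n,\ell}=\bar f_n$ below $x_\ell$ and on every block containing an empty cell. On the other blocks $B_i$, $i\ge\ell$, let
$$\hat f_{n,\ell}=\bar f_n-\frac{\psi_i^2}{n}\sum_{j=1}^{J_i}\frac{k_{ij}\,P_{ij}Y}{\|P_{ij}Y\|^2+W_i}.\tag{3}$$

The projectors annihilate affine functions. Hence $\hat f_{n,\ell}$ sums to one and does not depend on $\Theta$, which need not be estimated. Any negative values can be removed by projection onto the set of p.m.f.s, and this can only increase the gain.

### 2.2. Global squared error

Write $\lambda_i^-=\min_{x\in B_i}\lambda_x$ and $\mathcal I=\{i\ge\ell:\lambda_i^-\ge2m_i^{3/4}\}$.

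**Theorem 2.1.** *There are absolute constants $C$ and $\ell_0$ such that, for all $\ell\ge\ell_0$, all $n\ge1$ and every p.m.f. $f$ on $\mathbb N$,*
$$G_n(\hat f_{n,\ell},f)\ \ge\ (1-\epsilon_\ell)\sum_{i\in\mathcal I}\sum_{j=1}^{J_i}\frac{k_{ij}^2}{\|P_{ij}\log\omega\|^2+k_{ij}/\lambda_i^-}\ -\ \epsilon_\ell,\tag{4}$$
*where $\epsilon_\ell=C\ell^{-1/4}\le1/2$.*

From now on, $\hat f_n$ denotes the estimator (3) with $\ell=\ell_n=\max\{\ell_0,\lceil\log\log n\rceil\}$, $n\ge3$.

**Corollary 2.2.**

(i) *Uniformly over all p.m.f.s on $\mathbb N$, $\mathrm{MISE}(\hat f_n)\le\mathrm{MISE}(\bar f_n)+o(n^{-2})$.*

(ii) *If $f>0$ and $\Delta^r\log f(x)=O(\sqrt x)$ for some $r\ge1$, then $G_n(\hat f_n,f)\ge c\log\log n$ for some $c>0$ and all large $n$.*

*Remark 2.1.* The remainder in (i) cannot be dropped. The frequency estimator is admissible on every finite support [16]. By strict convexity of the loss, it is therefore the only estimator whose gain is nonnegative at every $f$.

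Part (ii) allows very rough correction factors. The next result gives the exact limit for a uniformly unbounded gain when only the size of $\log\omega$ is restricted.

**Proposition 2.3.** *Let $(b_x)$ be positive and nondecreasing, with $\sum p(x)e^{b_x}<\infty$. Let $\mathcal E$ be the class of p.m.f.s proportional to $pe^\eta$ with $|\eta(x)|\le b_x$ for all $x$.*

(i) *For every $n$ and every estimator, $\inf_{f\in\mathcal E}G_n(\check f,f)\le\pi^2\sum_xb_x^{-2}$.*

(ii) *If $\sum_xb_x^{-2}=\infty$, then $\inf_{f\in\mathcal E}G_n(\hat f_{n,\ell'_n},f)\to\infty$ for some sequence $\ell'_n\to\infty$.*

### 2.3. Exact minimax gain

Fix an integer $r\ge1$ and real numbers $\beta\ge0$, $Q>0$ and $\delta>0$. Put
$$|\eta|_{r,\beta}^2=\sum_{x\in\mathbb N}(x+1)^{2\beta}\{\Delta^r\eta(x)\}^2 .$$
Around a positive p.m.f. $f_0$, consider the class of p.m.f.s
$$\mathcal F=\big\{f:\ |\log(f/f_0)|_{r,\beta}^2\le Q,\ \ \sup_x|\log\{f(x)/f_0(x)\}|\le\delta\big\}.$$
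We make two assumptions on the centre.

**H₁.** The p.m.f. $f_0$ is eventually nonincreasing. For some $\alpha\in(1,\infty]$, we have $f_0(\lfloor ux\rfloor)/f_0(x)\to u^{-\alpha}$ as $x\to\infty$, for all $u>0$, $u\ne1$.

**H₂.** $|\log(f_0/p)|_{q,\beta}<\infty$ for some integer $q\ge1$, not necessarily equal to $r$.

When $\alpha=\infty$, the expression $u^{-\alpha}$ means $\infty$ for $u<1$ and $0$ for $u>1$. This case contains Poisson and geometric tails.

Define
$$d_n=\max\{x\in\mathbb N:\ nQf_0(x)\ge x^{1+2\beta}\},\qquad R_n=\frac{d_n^{2+2\beta}}{Q},\qquad\rho=\frac{1+\beta}{\alpha+\beta}\in[0,1),$$
and
$$\kappa=\frac1\pi\int_0^\pi s_r(t)^{1-\rho}\,dt,\qquad C_*=\frac{1+\rho}{1-\rho}\left\{\frac{\kappa}{(1+\beta)(1+\rho)}\right\}^{2/(1+\rho)}.\tag{5}$$

**Theorem 2.4.** *Under H₁ and H₂,*
$$e^{-2\delta\rho/(1+\rho)}\,C_*\ \le\ \liminf_{n\to\infty}\inf_{f\in\mathcal F}\frac{G_n(\hat f_n,f)}{R_n}\ \le\ \limsup_{n\to\infty}\sup_{\check f}\inf_{f\in\mathcal F}\frac{G_n(\check f,f)}{R_n}\ \le\ C_* ,$$
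*where the supremum is over all estimators.*

If $\alpha=\infty$, then $\rho=0$ and the two ends agree for every $\delta$. If $\alpha<\infty$, they agree in the limit $\delta\to0$. The competitors $\check f$ may depend on $f_0,r,\beta,Q$ and $\delta$, while $\hat f_n$ uses none of them. Thus neither adaptation nor the guarantee in Corollary 2.2(i) reduces the constant.

### 2.4. About the bandwidth and the arm of the triangular kernel

The discrete triangular kernel gives the point $x+j$ a mass proportional to $(a+1)^h-|j|^h$, for $|j|\le a$. For $j\neq0$, this mass is $hc_{|j|}+O(h^2)$, where $c_j=\log\{(a+1)/j\}$. As in [1], put
$$A(a)=\sum_{j=1}^ac_j,\qquad V(a)=\sum_{j=1}^aj^2c_j .$$

Apply this kernel to $Y$, with the local bandwidth
$$h(x)=\frac{\mu\,d_n}{Q\,N_x},$$
then exponentiate and keep the first order in $h$. This leads to the estimator
$$\tilde f_n(x)=\bar f_n(x)+\frac{\mu d_n}{nQ}\,\mathcal L_aY(x),\qquad \mathcal L_aY(x)=\sum_{j=1}^ac_j(Y_{x+j}-2Y_x+Y_{x-j}).\tag{6}$$
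Here $N_x$ is replaced by $\max(N_x,1)$ in $Y_x$. We use Equation (6) for $\varepsilon d_n\le x\le(1-\varepsilon)d_n$, and take $\tilde f_n=\bar f_n$ elsewhere. Unlike $\hat f_n$, this estimator depends on $d_n$ and $Q$.

**Proposition 2.5.** *Let $r=2$ and $\beta=0$. Assume H₁ with $\alpha=\infty$ and H₂ with $q=2$, so that $C_*=4$. For fixed $a\ge1$, $\mu>0$ and $0<\varepsilon<1/2$,*
$$\lim_{n\to\infty}\inf_{f\in\mathcal F}\frac{G_n(\tilde f_n,f)}{R_n}=4(1-2\varepsilon)A(a)\mu-V(a)^2\mu^2 .$$
*The maximum over $\mu$ is $(1-2\varepsilon)^2\{A(a)/V(a)\}^2C_*$.*

We have $A(a)\le V(a)$, with equality only for $a=1$. In this setting the best choice, as $\varepsilon\to0$, is therefore
$$a=1,\qquad h(x)=\frac{2d_n}{QN_x\log2},$$
and its gain approaches the optimum over all estimators. The arm $a=2$ achieves only about 31% of that gain.

## 3. Applications

For each model below, $\log(f_0/p)$ is a linear combination of affine functions and terms $\log\Gamma(x+c)$. Its differences of order $q\ge2$ are $O(x^{1-q})$, so H₂ holds for every $\beta$. Assumption H₁ is immediate. Table 1 gives the result of Theorem 2.4.

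**Table 1.** Minimax gain for $r=2$ and $\beta=0$. The last row is understood in the limit $\delta\to0$.

| Centre $f_0$ | Equivalent of $d_n$ | Minimax gain |
|---|---|---|
| Poisson | $\log n/\log\log n$ | $4d_n^2/Q$ |
| Conway–Maxwell–Poisson, $\propto\Theta^x/(x!)^c$ | $\log n/(c\log\log n)$ | $4d_n^2/Q$ |
| Negative binomial, $f_0(x+1)/f_0(x)\to e^{-c}$ | $(\log n)/c$ | $4d_n^2/Q$ |
| Zeta, $c(x+1)^{-\alpha}$ | $(cnQ)^{1/(\alpha+1)}$ | $C_*d_n^2/Q$ |

For the zeta distribution with $\alpha=2$, one finds $C_*=3\{8/(3\pi)\}^{4/3}\approx2.41$. Zero inflation preserves H₁ and H₂. Finite Poisson mixtures, such as the one simulated in [1], belong to the first row, because their $\log(f_0/p)$ is affine up to an exponentially small term.

Corollary 2.2(ii) also covers every Poisson mixture other than the point mass at zero. Indeed, $\log\{x!f(x)\}$ is then convex and at most $\log x!$, so its increments are $O(\log x)$.

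## 4. Concluding remarks

The bounded gain suggested by a global bandwidth is not the limit of smoothing for count data. Under H₁ and H₂ the optimal gain diverges, and it comes from cells $x$ of order $d_n$. For light tails and $\beta=0$, the highly populated cells contribute equally to it, whatever their probabilities. This explains why the bandwidth in Section 2.4 is inversely proportional to the cell count.

The optimality results are asymptotic. The blocks and cut-offs in Equation (3) were chosen for the proofs, and no practical improvement is claimed at sample sizes such as those in [1]. Calibration for small samples, the borderline tail $\alpha=1$ and count regression are not treated here.

## Appendix

Write $\xi=N-\lambda$, and let $e_y$ be the unit vector at $y$. We use the multinomial bounds $\mathrm{Cov}(\xi)\preceq\mathrm{diag}(\lambda)$ and $\mathbb E\xi_x^4\le\lambda_x+3\lambda_x^2$.

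### Proof of Theorem 2.1

The gain is a sum over blocks. Fix one block $B$ and drop the index $i$. Put $L=\frac12\log m$ and
$$Z_j=P_jY,\quad S_j=\|Z_j\|^2+W,\quad H=\sum_j\frac{k_jZ_j}{S_j},\quad T=\sum_j\frac{k_j^2}{S_j},\quad g=-\psi^2H .$$
If $B$ contains an empty cell, $\psi$ and all products containing it are zero. The gain on $B$ is $-\mathbb E\|g\|^2-2\mathbb E\langle\xi,g\rangle$. By orthogonality, $\|g\|^2\le\psi^2T$.

*Step 1: a multinomial form of Hudson's identity* [17]. Let $N^\circ$ be the counts of the first $n-1$ observations. For every bounded function $u$,
$$\mathbb E\{N_yu(N)\}=\lambda_y\,\mathbb Eu(N^\circ+e_y),\qquad \mathbb Eu(N)=\sum_yf(y)\,\mathbb Eu(N^\circ+e_y).$$
It follows that
$$\mathbb E\{\xi_xg_x(N)\}=\sum_y\{\mathbf 1_{y=x}-f(x)\}\,\lambda_y\,\mathbb E\{g_x(N^\circ+e_y)-g_x(N^\circ)\}.$$
Only $y\in B$ contributes. Summing over $x\in B$, and writing $f_B$ for the restriction of $f$ to $B$, we obtain
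$$\mathbb E\langle\xi,g\rangle=\mathbb E\sum_{y\in B}N_y\,\langle e_y-f_B,\ g(N)-g(N-e_y)\rangle .\tag{7}$$
Note that $\|e_y-f_B\|\le2$.

*Step 2: removing one observation.* A prime denotes evaluation at $N-e_y$. Since $\psi'\le\psi$, the sum in Equation (7) vanishes when $\psi=0$.

Suppose that $\psi>0$. Then $W<1$, so $N_y\ge2$ for all $y\in B$. With $\zeta_y=\log\{N_y/(N_y-1)\}$, we have
$$1\le N_y\zeta_y\le2,\qquad Z_j'=Z_j-\zeta_yP_je_y,\qquad 0\le W'-W\le6N_y^{-3}.$$
Hence $N_y|S_j'-S_j|\le4|Z_j(y)|+7/N_y$. The Cauchy–Schwarz inequality gives
$$\sum_yN_y|S_j'-S_j|\le(65\,mS_j)^{1/2}.$$
Moreover, $S_j\le2\|Z_j'\|^2+2\zeta_y^2+W\le9S_j'$. Therefore $\|Z_j'\|/S_j'\le3S_j^{-1/2}$ and $\|H'\|\le3\sqrt T$.

Now use the decomposition
$$\frac{Z_j}{S_j}-\frac{Z_j'}{S_j'}=\frac{\zeta_yP_je_y}{S_j}+\frac{Z_j'}{S_j'}\cdot\frac{S_j'-S_j}{S_j}.$$
We have $\sum_yN_y\zeta_y\langle e_y,P_je_y\rangle\ge k_j$ and $|\sum_yN_y\zeta_y\langle f_B,P_je_y\rangle|\le2\sqrt m$. Consequently,
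$$\sum_yN_y\Big\langle e_y-f_B,\frac{Z_j}{S_j}-\frac{Z_j'}{S_j'}\Big\rangle\ge\frac{k_j-(2+6\sqrt{65})\sqrt m}{S_j}\ge\frac{k_j-51\sqrt m}{S_j}.$$

For the cut-off, $0\le\psi^2-\psi'^2\le2\psi(W'-W)/(LW)$, so that
$$\sum_yN_y(\psi^2-\psi'^2)\le12\psi/L .$$
Since $g-g'=-\psi^2(H-H')-(\psi^2-\psi'^2)H'$, Equation (7) yields
$$\mathbb E\langle\xi,g\rangle\le\mathbb E\Big\{-\Big(1-\frac{51\sqrt m}{\min_jk_j}\Big)\psi^2T+\frac{72\,\psi\sqrt T}{L}\Big\}.$$
Thus, for every $\tau>0$, the gain on $B$ is at least
$$\Big(1-\frac{102\sqrt m}{\min_jk_j}-\tau\Big)\mathbb E(\psi^2T)-\frac{72^2}{\tau L^2}.\tag{8}$$

Take $\tau=\ell^{-1/4}$. Since $\sqrt m/\min_jk_j=O(m^{-1/4})$, the first factor in (8) is $1-O(\ell^{-1/4})$, and it is positive if $\ell_0$ is large. The last terms, summed over all blocks $i\ge\ell$, give
$$O\Big(\ell^{1/4}\sum_{i\ge\ell}i^{-3/2}\Big)=O(\ell^{-1/4}).$$

*Step 3: bounding $\mathbb E(\psi^2T)$.* For blocks outside $\mathcal I$, we use only that this quantity is nonnegative. For a block in $\mathcal I$, let $\Omega=\{N_x\ge\lambda_x/2\text{ for all }x\in B\}$. As $\mathbb E\xi_x^4\le4\lambda_x^2$,
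$$\Pr(\Omega^c)\le64m/(\lambda^-)^2\le16m^{-1/2}.$$
On $\Omega$ we have $W\le4m/(\lambda^-)^2\le m^{-1/2}$, so $\psi=1$. On the same event,
$$|Y_x-\log\omega(x)-\xi_x/\lambda_x|\le(\xi_x/\lambda_x)^2 .$$
The vector $\xi/\lambda$ is centred, with covariance at most $\mathrm{Id}/\lambda^-$. By Minkowski's inequality,
$$\{\mathbb E(S_j\mathbf 1_\Omega)\}^{1/2}\le\big(\|P_j\log\omega\|^2+k_j/\lambda^-\big)^{1/2}+4\sqrt m/\lambda^- .$$
The ratio of the second term to the first is at most $4\{m/(k_j\lambda^-)\}^{1/2}=O(m^{-1/4})$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\frac{\psi^2}{S_j}\ge\frac{\Pr(\Omega)^2}{\mathbb E(S_j\mathbf 1_\Omega)}\ge\frac{1-O(m^{-1/4})}{\|P_j\log\omega\|^2+k_j/\lambda^-}.$$
All implied constants are absolute. Inserting this in (8) and summing over the blocks proves (4). ∎

### Two lemmas

**Lemma A.1.** *For $1\le r\le J_i$ and $\eta\in\mathbb R^{B_i}$,*
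$$\sum_js_r(t_{ij})^2\|P_{ij}\eta\|^2\le\sum_{x=x_i}^{x_{i+1}-1-r}\{\Delta^r\eta(x)\}^2 .$$

*Proof.* We use the classical device of subtracting a polynomial before a Fourier expansion. Let $z=\Delta^r\eta$ on the range of summation, and $z=0$ at the last $r$ points of $B_i$. Let $\bar z$ be the mean of $z$.

The cyclic difference $\Delta_c^r$ maps onto the vectors of mean zero, so $\Delta_c^r\eta^*=z-\bar z$ for some $\eta^*$. Then $\Delta^r(\eta-\eta^*)=\bar z$ on the range of summation. Hence $\eta-\eta^*$ is a polynomial of degree at most $r$ on $B_i$, and $P_{ij}\eta=P_{ij}\eta^*$.

The Fourier multiplier of $\Delta_c^r$ has modulus $s_r(|t|)$, which increases with $|t|$. The left-hand side is therefore at most $\|z-\bar z\|^2\le\|z\|^2$. ∎

For the second lemma, let $(\varphi_j)$ be an orthonormal basis of $\mathbb R^{\{0,\dots,M-1\}}$, extended by zero to $\mathbb N$. Given a positive p.m.f. $f_0$, let $f_\theta$ be the p.m.f. proportional to $f_0\exp(\sum_j\theta_j\varphi_j)$. Give $\theta$ a density $w^2$, with $w$ Lipschitz and compactly supported, and denote the prior expectation by $\mathbb E_w$. Put
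$$I_j=4\int(\partial_jw)^2,\qquad\bar\lambda_j=n\,\mathbb E_w\sum_xf_\theta(x)\varphi_j(x)^2 .$$

**Lemma A.2.** *For every estimator $\check f$,*
$$\mathbb E_wG_n(\check f,f_\theta)\le\sum_j\big(I_j^{-1}+\bar\lambda_j^{-1}\big)^{-1}+n\,\mathbb E_w\sum_{x\ge M}f_\theta(x).$$

*Proof.* Truncation does not increase the loss, so we may assume $0\le\check f\le1$. The score for $\theta_j$ is $\langle\varphi_j,\xi\rangle$. Its variance is $n\mathrm{Var}_\theta\,\varphi_j(X_1)$, which also equals $\partial_j\langle\varphi_j,\lambda\rangle$. Let $D_j\le\bar\lambda_j$ be the prior mean of this variance.

Put $U_j=\langle\varphi_j,\xi\rangle+2\partial_jw/w$. Under the joint law of $\theta$ and the sample, $\mathbb EU_j^2=D_j+I_j$. Integration by parts in $\theta_j$ gives $\mathbb E\{\langle\varphi_j,n\check f-\lambda\rangle U_j\}=D_j$. Hence
$$\mathbb E\langle\varphi_j,n\check f-\lambda\rangle^2\ge D_j^2/(D_j+I_j).$$
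For $\bar f_n$, the left-hand side equals $D_j$. The gain in direction $\varphi_j$ is thus at most $D_jI_j/(D_j+I_j)$, which increases with $D_j$. The gain in a cell $x\ge M$ is at most $\mathbb E_w\lambda_x$. ∎

### Proof of Corollary 2.2

Part (i) follows from (4), since $\epsilon_{\ell_n}\to0$.

For (ii), we have $|\log f(x)|=O(x^{r+1/2})$. Put $y_n=(\log n)^{1/(r+1)}$. For large $n$, $\lambda_x\ge\sqrt n$ for all $x\le y_n$, so every block $i\ge\ell_n$ with $x_{i+1}\le y_n$ belongs to $\mathcal I$.

In such a block, consider the bands with $t_{ij}\ge\pi/2$. Their total rank is at least $m_i/3$. Since $\Delta^r\log\omega(x)=O(\sqrt x)$, Lemma A.1 shows that their denominators in (4) sum to $O(m_ix_i)$. By the Cauchy–Schwarz inequality, they contribute at least $c\,m_i/x_i\ge c\log(x_{i+1}/x_i)$.

The sum over these blocks is at least $c\{\log y_n-\ell_n^{3/4}-o(1)\}$, which has order $\log\log n$. ∎

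### Proof of Proposition 2.3

For (i), apply Lemma A.2 with $f_0=p$, the coordinate basis, and
$$w(\theta)=\prod_{x<M}b_x^{-1/2}\cos\Big(\frac{\pi\theta_x}{2b_x}\Big)\mathbf 1_{|\theta_x|\le b_x}.$$
Then $f_\theta\in\mathcal E$ and $I_x=\pi^2/b_x^2$. The tail term is at most $ne^{b_0}p(0)^{-1}\sum_{x\ge M}p(x)$. Let $M\to\infty$.

For (ii), fix $\ell\ge\ell_0$. Each $f(x)$ is bounded away from zero over $\mathcal E$. Each block $i\ge\ell$ therefore belongs to $\mathcal I$ for large $n$, uniformly over $\mathcal E$. We have $P_{ij}\log\omega=P_{ij}\eta$, and $m_i/2\le\sum_jk_{ij}\le m_i$ for large $i$. By the Cauchy–Schwarz inequality, such a block contributes at least
$$\frac{m_i}{4(1+b_{x_{i+1}}^2)}$$
to the sum in (4). This series diverges, because $m_{i+1}\sim m_i$ and $(b_x)$ is nondecreasing. Hence $\inf_{\mathcal E}G_n(\hat f_{n,\ell},f)\to\infty$ for each fixed $\ell$. A diagonal argument provides $\ell_n'$. ∎

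### Proof of Theorem 2.4

Write $d=d_n$ and $\Lambda=d^{1+2\beta}/Q$, so that $R_n=\Lambda d$ and $d\to\infty$.

*Step 1: scaling.* By definition, $nf_0(d)\ge\Lambda$ and $nf_0(d+1)\le\Lambda\{1+o(1)\}$. Suppose that $y_n/d\to u\in(0,\infty)\setminus\{1\}$. By H₁ and monotonicity, both $f_0(y_n)/f_0(d)$ and $f_0(y_n)/f_0(d+1)$ tend to $u^{-\alpha}$. Hence
$$nf_0(y_n)/\Lambda\to u^{-\alpha}.\tag{9}$$
By H₂, $|\log f_0(x)|=O(x^{q+1})$. It follows that $d\ge c(\log n)^{1/(q+1)}$, and so $x_{\ell_n}=o(d)$.

*Step 2: the limiting integrals.* Let $\iint$ denote integration over $u>0$ and $0<t<\pi$ with respect to $du\,dt/\pi$. For $\mu>0$, put
$$\sigma(u,t)=u^\beta s_r(t),\qquad v_\mu=\Big(\frac1{\mu\sigma}-u^\alpha\Big)_+ .$$
When $\alpha=\infty$, take $v_\mu=\mathbf 1_{u\le1}/(\mu\sigma)$. In both cases, $(v_\mu+u^\alpha)^{-1}=\min(\mu\sigma,u^{-\alpha})$ almost everywhere. Splitting the integral in $u$ at $\{\mu s_r(t)\}^{-1/(\alpha+\beta)}$ gives
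$$\iint\sigma^2v_\mu=\frac{\kappa\,\mu^{-1-\rho}}{(1+\beta)(1+\rho)},\qquad\iint\frac1{v_\mu+u^\alpha}=\frac{\kappa\,\mu^{1-\rho}}{(1+\beta)(1-\rho)}.\tag{10}$$
Let $\mu_*$ be the value for which the first integral equals one. The second then equals $C_*$.

Define $\Phi(z,\lambda)=\max_{0\le y\le z}(2y-y^2/\lambda)$, with $\Phi(z,\infty)=2z$ and $\Phi(z,0)=0$. This function is nondecreasing in both arguments and homogeneous of degree one. Moreover,
$$\Phi(\mu\sigma,u^{-\alpha})=\min(\mu\sigma,u^{-\alpha})+\mu^2\sigma^2v_\mu .$$
By (10) and homogeneity,
$$\iint\Phi(\mu\sigma,e^{-\delta}u^{-\alpha})=e^{-\delta\rho}(C_*+\mu_*^2)(\mu/\mu_*)^{1-\rho}.\tag{11}$$

*Step 3: the gain of $\hat f_n$.* Fix $\mu>0$ and $0<\varepsilon<\min(1,U)$, where $U<1$ if $\alpha=\infty$ and $U>1$ otherwise. In (4), keep only the blocks contained in $[\varepsilon d,Ud]$ and the bands with $t_{ij}\ge\varepsilon$.

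By Step 1, these blocks satisfy $i\ge\ell_n$ and $\lambda_i^-\ge e^{-\delta}nf_0(x_{i+1})\ge cd$ for large $n$. They therefore belong to $\mathcal I$ for all $f\in\mathcal F$.

Put $E_{ij}=\|P_{ij}\log\omega\|^2$ and $z_{ij}=\mu\Lambda\,\sigma(x_i/d,t_{ij})$. The inequality $k^2/D\ge2yk-y^2D$, used for $0\le y\le z_{ij}$, gives
$$\frac{k_{ij}^2}{E_{ij}+k_{ij}/\lambda_i^-}\ge k_{ij}\,\Phi(z_{ij},\lambda_i^-)-z_{ij}^2E_{ij}.\tag{12}$$

Write $\log\omega=\log(f/f_0)+\log(f_0/p)$. Apply Lemma A.1 with order $r$ to the first term and with order $q$ to the second, noting that $s_r\le C_\varepsilon s_q$ on $[\varepsilon,\pi]$. Only the tail $x\ge\varepsilon d$ of the series in H₂ appears. Thus, uniformly over $\mathcal F$,
$$\Big\{\sum_{i,j}x_i^{2\beta}s_r(t_{ij})^2E_{ij}\Big\}^{1/2}\le\sqrt Q+o(1),$$
and therefore $\sum_{i,j}z_{ij}^2E_{ij}\le\{\mu^2+o(1)\}\Lambda d$.

In the first term of (12), replace $\lambda_i^-$ by its lower bound $e^{-\delta}nf_0(x_{i+1})$. Since $k_{ij}\sim m_i/J_i$, $m_i=o(d)$ and $J_i\to\infty$, this gives a Riemann sum. By (9) and bounded convergence,
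$$\liminf_n\inf_{\mathcal F}\frac{G_n(\hat f_n,f)}{\Lambda d}\ge\iint_{\varepsilon\le u\le U,\ t\ge\varepsilon}\Phi(\mu\sigma,e^{-\delta}u^{-\alpha})-\mu^2 .$$
Let $\varepsilon\to0$, and let $U\uparrow1$ or $U\uparrow\infty$ according to the case. Take $\mu=\mu_*e^{-\delta\rho/(1+\rho)}$. By (11), the right-hand side tends to $e^{-2\delta\rho/(1+\rho)}C_*$. This proves the first inequality of the theorem, and the second is trivial.

*Step 4: a Gaussian prior.* Now fix $U>1$ and $0<\varepsilon<\min(1,\delta)$. Put
$$v=(1-\varepsilon)\min(v_{\mu_*},1/\varepsilon)+\varepsilon',$$
with $\varepsilon'>0$ so small that $\iint_{u\le U}\sigma^2v<c^2$ for some $c\in(0,1)$. The function $v$ is bounded, bounded away from zero, and continuous off the line $u=1$.

Fix a large integer $\nu$ and let $M=\nu\lceil Ud/\nu\rceil$. Cut $\{0,\dots,M-1\}$ into intervals of length $\nu$. On the interval starting at $l\nu$, use the orthonormal basis
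$$\varphi_{lj}(l\nu+y)=\nu^{-1/2}\{\cos(2\pi jy/\nu)+\sin(2\pi jy/\nu)\},\qquad0\le j,y<\nu,$$
extended by zero. Put $u_l=l\nu/d$ and $t_j=2\pi\min(j,\nu-j)/\nu$.

The cyclic $r$th difference of $\varphi_{lj}$ has norm $s_r(t_j)$. At most $2r$ ordinary differences straddle an endpoint of the interval, and each is at most $2^r(2/\nu)^{1/2}$ in absolute value. Hence
$$|\varphi_{lj}|_{r,\beta}^2\le\{(l+1)\nu\}^{2\beta}\{s_r(t_j)^2+r4^{r+1}/\nu\}.$$

Let $\gamma$ be the density of independent centred Gaussian variables $\theta_{lj}$ with variances $v(u_l,t_j)/\Lambda$, and put $\eta=\sum\theta_{lj}\varphi_{lj}$. By the last bound and Riemann summation, for each sufficiently large $\nu$ we have $\mathbb E_\gamma|\eta|_{r,\beta}^2\le c^2Q$ for all large $n$.

The map $\theta\mapsto|\eta|_{r,\beta}$ has Lipschitz constant at most $2^rM^\beta$. By the Gaussian Poincaré inequality, its variance is $O(d^{2\beta}/\Lambda)=O(1/d)$. Each of the $O(d)$ Gaussian variables $\eta(x)$ has variance $O(1/d)$, so $\sup|\eta|\to0$ in probability.

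*Step 5: restricting the prior to $\mathcal F$.* Let
$$\chi(\theta)=\chi_1(|\eta|_{r,\beta})\,\chi_2(\sup|\eta|),$$
where $\chi_1$ and $\chi_2$ are fixed Lipschitz functions with values in $[0,1]$ such that

- $\chi_1=1$ on $[0,(1+c)\sqrt Q/2]$ and $\chi_1=0$ on $[\sqrt Q,\infty)$;
- $\chi_2=1$ on $[0,\varepsilon/4]$ and $\chi_2=0$ on $[\varepsilon/2,\infty)$.

By Step 4, $\mathbb E_\gamma\chi^2\to1$. Also, $\|\nabla\chi\|=O(d^\beta)$ almost everywhere.

Take $w=\chi\,(\gamma/\mathbb E_\gamma\chi^2)^{1/2}$. On its support, $\log(f_\theta/f_0)$ differs from $\eta$ by a constant and is at most $\varepsilon$ in absolute value. Thus $f_\theta\in\mathcal F$. In Lemma A.2 we have
$$I_{lj}\le\frac{(1+\varepsilon)\Lambda/v(u_l,t_j)+4(1+1/\varepsilon)\,\mathbb E_\gamma(\partial_{lj}\chi)^2}{\mathbb E_\gamma\chi^2},\qquad\bar\lambda_{lj}\le e^\varepsilon n\max_{0\le y<\nu}f_0(l\nu+y).$$

The function $(I^{-1}+\lambda^{-1})^{-1}$ is increasing in both arguments, homogeneous of degree one, and 1-Lipschitz in $I$. The derivatives of $\chi$ therefore contribute $O(d^{2\beta})=o(\Lambda d)$ in total.

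For the tail term, H₁ gives $f_0(2x)\le c'f_0(x)$ for large $x$, with $c'<1/2$. Summing over dyadic intervals yields $\sum_{x\ge M}f_0(x)\le C_0Mf_0(M)$, where $C_0$ depends only on $f_0$.

Lemma A.2, Equation (9) and bounded convergence now give
$$\limsup_n\sup_{\check f}\inf_{\mathcal F}\frac{G_n(\check f,f)}{\Lambda d}\le e^\varepsilon\left\{\int_0^U\frac1\nu\sum_{j=0}^{\nu-1}\frac{du}{v(u,t_j)+u^\alpha}+C_0U^{1-\alpha}\right\}.$$
As $\nu\to\infty$, the integral tends to $\iint_{u\le U}(v+u^\alpha)^{-1}$. By (10) and the definition of $v$, this is at most $(C_*+\varepsilon U)/(1-\varepsilon)$. Letting $\varepsilon\to0$ and then $U\to\infty$ proves the last inequality. ∎

### Proof of Proposition 2.5

Let $\mathcal D=[\varepsilon d,(1-\varepsilon)d]\cap\mathbb N$. A subscript $\mathcal D$ restricts norms and inner products to this set. With $\Lambda=d/Q$,
$$G_n(\tilde f_n,f)=-2\mu\Lambda\,\mathbb E\langle\xi,\mathcal L_aY\rangle_{\mathcal D}-\mu^2\Lambda^2\,\mathbb E\|\mathcal L_aY\|_{\mathcal D}^2 .\tag{13}$$
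All estimates below are uniform over $\mathcal F$. By (9) and monotonicity, $\lambda_y/d\to\infty$ uniformly for $y$ within distance $a$ of $\mathcal D$.

For such $y$, the identity (7), applied to the function $Y_ye_x$, gives
$$\mathbb E(\xi_xY_y)=\{\mathbf 1_{x=y}-f(x)\}\,\mathbb E\Big\{\mathbf 1_{N_y\ge2}\,N_y\log\frac{N_y}{N_y-1}\Big\}=\{\mathbf 1_{x=y}-f(x)\}\{1+o(1)\}.$$
Consequently,
$$\mathbb E\langle\xi,\mathcal L_aY\rangle_{\mathcal D}=-2A(a)(1-2\varepsilon)d+o(d).\tag{14}$$

Next, $|Y_y-\log\omega(y)|\le2|\xi_y|/\lambda_y$ when $N_y\ge\lambda_y/2$. Otherwise this difference is at most $\log\lambda_y$, and that event has probability at most $64/\lambda_y^2$. Hence $\mathbb E\{Y_y-\log\omega(y)\}^2=O(1/\lambda_y)=o(1/d)$.

The identity
$$\eta(x+j)-2\eta(x)+\eta(x-j)=\sum_{|i|<j}(j-|i|)\,\Delta^2\eta(x+i-1)$$
expresses $\mathcal L_a\eta$ as a convolution of $\Delta^2\eta$ with nonnegative weights of total mass $V(a)$. Together with H₂, this gives
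$$\big(\mathbb E\|\mathcal L_aY\|_{\mathcal D}^2\big)^{1/2}=\|\mathcal L_a\log(f/f_0)\|_{\mathcal D}+o(1)\le V(a)\sqrt Q+o(1).$$

To see that this bound is sharp, fix $t\in(0,\pi)$. Let $\eta(x)$ be the multiple of $\sin(tx)\mathbf 1_{\mathcal D}(x)$ with $|\eta|_{2,0}^2=Q$. Its amplitude is $O(d^{-1/2})$, so the p.m.f. proportional to $f_0e^\eta$ lies in $\mathcal F$ for large $n$. Moreover,
$$\|\mathcal L_a\eta\|_{\mathcal D}\to\sqrt Q\,\sum_{j=1}^ac_j\frac{\sin^2(jt/2)}{\sin^2(t/2)},$$
and this limit tends to $V(a)\sqrt Q$ as $t\to0$.

Therefore $\sup_{\mathcal F}\mathbb E\|\mathcal L_aY\|_{\mathcal D}^2\to V(a)^2Q$. Substituting this and (14) into (13), and dividing by $R_n=d^2/Q$, completes the proof. ∎
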